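# Local SGD Writes Its History into Overparameterized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Kamani and Mahdavi proved that Local (S)GD drives a wide deep ReLU network to zero loss, by bounding the effect of the neurons that change activation during training. We ask what these neurons leave behind. For the linearized network, the trained model does not depend on how the data were split among the clients. We prove that for the actual network, at polynomial width $m$, it determines the split. Given the initialization, the pooled training set and the final weights, a polynomial-time algorithm recovers which samples were held together. For Local SGD it also recovers the sample drawn at every local step of the first $\Omega(\log m)$ rounds. The algorithm tolerates Gaussian noise of size $m^{-3/4}$ on every weight, up to factors polynomial in $\log m$ and the problem parameters. The exponent $3/4$ is sharp: slightly more noise hides the entire history, and the training loss still tends to zero with the width.

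## 1 Introduction

Federated learning trains one model on data that stay with their owners. In Local SGD, or FedAvg [1], each client takes $\tau$ gradient steps on its own data, after which a server averages the models. With secure aggregation [2], nobody sees an individual update. One then hopes that, even if the pooled training set becomes known, nobody learns which records belong together. For medical or location records, this grouping is often the sensitive part.

Deng, Kamani and Mahdavi [3] established the convergence of Local (S)GD on wide deep ReLU networks. Their main tool, *semi gradient Lipschitzness*, bounds the squared change in the gradient by a Lipschitz term plus an offset proportional to the loss. The offset comes from neurons whose activation changes.

Without these neurons the network is essentially a linear model, and a linear model forgets its history. For every split, every $\tau$ and every sampling order, it converges to the same minimum-norm interpolant. A neuron that changes activation, however, collects some updates and misses others, so its final weights depend on when it switched. This suggests a question: *is the offset only an error, or does it record how the model was trained?*

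**Contributions.** We show that it is a record, and that the record can be read efficiently.

- For Local GD with any $\tau\ge2$, the final weights reveal the partition of the samples among the clients (Theorem 1).
- For Local SGD, they reveal the ordered sequences of samples drawn in each of the first $\Omega(\log m)$ rounds, and hence the partition (Theorem 2).
- The part of the final model that depends on the history has size $m^{-3/4}$, whereas the weights move by $m^{-1/2}$ in total. Noise above the level $m^{-3/4}$ defeats every recovery algorithm (Theorem 3).

The main technical difficulty is that the record is carried by only about $\sqrt m$ of the $m$ neurons in a layer. The usual perturbation bounds allow $m^{2/3}$ exceptional neurons, so they say nothing about such a set. We reduce this count to $\sqrt m$ along the trajectory, and then control the neurons inside the set.

**Notations.** We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $\odot$ for the entrywise product, and $e_j$ for the standard basis vectors. The tuple $(W_1,\dots,W_L)$ is denoted by $W$.

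## 2 Related Work

**Local (S)GD on Neural Networks.** Convergence for overparameterized networks is proved in [3, 4, 5]. Later work emphasizes agreement with centralized training, for linear models [6] and for infinitely wide networks with smooth activations [7]. We study the part of the model on which the two disagree.

**Information in Trained Models.** Training samples can be reconstructed from final weights [8, 9] or from one gradient [10]. These results concern the set of samples, not its owners or its order. Attacks on ownership use individual updates [11], many aggregates with varying participation [12], or a dishonest server [13]. Statistical traces of training order have been observed in language models [14, 15]. We know of no earlier guarantee for recovering the split or the order from a final model.

**Activation Changes.** Our treatment of sparse activation changes builds on Allen-Zhu, Li and Song [16], including their use of small submatrices of products of weights. Recent preprints study activation crossings for their effect on the sensitivity of training [17] and for the information they carry [18]. We also use Gaussian conditioning [19, 20], and the Hadamard-power bound on kernel eigenvalues [21].

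## 3 Problem Setup

There are $N=Kn$ samples $(x_j,y_j)\in\mathbb R^d\times\mathbb R$. A *split* is an unordered partition of $[N]$ into sets $S_1,\dots,S_K$ of size $n$, one per client.

**Deep ReLU network.** We use the network of [3] with scalar output and a fixed depth $L\ge2$:
$$f(W,x)=v^\top\sigma(W_L\,\sigma(\cdots\sigma(W_1x))),\qquad \sigma(z)=\max(z,0).$$
Every hidden layer has width $m$. The entries of $W(0)$ are independent $\mathcal N(0,2/m)$. The vector $v\sim\mathcal N(0,I_m)$ is not trained. Gradients are computed by backpropagation with $\sigma'(0)=1$. The residual vector is $\rho(W)=(y_j-f(W,x_j))_j$, and $\rho_0=\rho(W(0))$. The training loss is $\|\rho(W)\|^2/(2N)$.

**Algorithm description.** The step size is $\gamma/m$. At step $t$, client $i$ uses a batch $I_{i,t}$. This is $S_i$ for Local GD, and one independent uniform element of $S_i$ for Local SGD. The update is
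$$W^{(i)}(t+1)=W^{(i)}(t)+\frac1m\sum_{j\in I_{i,t}}a_j(t)\nabla f(W^{(i)}(t),x_j),\qquad a_j(t)=\frac{\gamma\,\rho_j(W^{(i)}(t))}{|I_{i,t}|}.$$
We set $a_j(t)=0$ when sample $j$ is not used. After every $\tau$ steps, all local models are replaced by their average. Lemma 4 shows that they converge to a common limit $W(\infty)$ with zero loss.

**The observer.** The released model is
$$\widehat W=W(\infty)+s\,\Xi,$$
where $s\ge0$ and $\Xi$ has independent standard Gaussian entries. The observer knows $\widehat W$, $W(0)$, $v$, the pooled samples, and $K,\tau,\gamma$. It sees no intermediate model. Running time is counted in arithmetic operations.

## 4 Main Results

**Assumption 1.** For all $j\ne k$, we have $\|x_j\|=1$, $|y_j|\le1$ and $\phi\le x_j^\top x_k\le1-\phi$.

Separated unit inputs, as assumed in [3], take this form after a constant coordinate is appended by $x\mapsto(x,\sqrt2)/\sqrt3$.

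Throughout, Assumption 1 holds, $\gamma\le1/L$, $\delta\in(0,1/2)$, and $\Lambda$ is any number with
$$\Lambda\ge\frac{Nd\,\tau\log m}{\gamma\phi\delta}.$$
The theorems assume $m\ge\Lambda^C$, where $C$ depends only on $L$. Probabilities are over the initialization, the sampling and the noise.

**Theorem 1 (Local GD).** *Let $\tau\ge2$ and $s\le\Lambda^{-C}m^{-3/4}$. There is a polynomial-time observer that, for every split, outputs the split with probability at least $1-\delta$.*

The condition $\tau\ge2$ is necessary, since for $\tau=1$ the algorithm is GD on the pooled data. No heterogeneity is needed: the split may be uniformly random. Once the split is known, the observer can replay the run and obtain every local update.

**Theorem 2 (Local SGD).** *Let $\gamma\tau L\le1$, $\gamma\tau LR\le\log\Lambda$ and $s\le\Lambda^{-C}m^{-3/4}$. There is a polynomial-time observer that, with probability at least $1-\delta$, outputs for each of the first $R$ rounds the $K$ ordered sequences of samples drawn by the clients. If also $\tau\ge2$ and $R\tau\ge3n\log(2N/\delta)$, it outputs the split with probability at least $1-2\delta$.*

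If $\gamma\le1/(L\max\{\tau,n\})$, both conditions on $R$ can be met at polynomial width. For a fixed problem, taking $\Lambda$ to be a small power of $m$ gives $R=\Omega(\log m)$.

For the converse, let $W^\star$ be the point nearest to $W(0)$ at which the linearization of $f$ around $W(0)$ fits the data. It depends only on the initialization and the pooled samples.

**Theorem 3 (Noise hides the history).** *For either algorithm and every split, with probability at least $1-\delta$,*
$$\|W(\infty)-W^\star\|_{\mathrm F}\le\Lambda^Cm^{-3/4}.$$
*Hence replacing $\widehat W$ by $W^\star+s\Xi$ changes the joint law of the sampling history and the observer's input by at most $\delta+\Lambda^Cm^{-3/4}/s$ in total variation. If $m^{-1}\le s\le\Lambda^{-C}m^{-1/2}$, the loss of $\widehat W$ is at most $\Lambda^C(s\sqrt m)^{2/3}$ with probability at least $1-\delta$.*

Thus, for a fixed problem and $s=m^{-b}$, the split is revealed when $b>3/4$. When $1/2<b<3/4$, it is hidden at vanishing cost in training loss.

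**Corollary 1.** *Run Local GD with $\tau\ge2$ on two different splits from the same initialization. With probability at least $1-10\delta$, the Frobenius distance between the two limits lies between $\Lambda^{-C}m^{-3/4}$ and $2\Lambda^Cm^{-3/4}$.*

**Comparison to related bounds on Local SGD.** Jian and Liu [7] bound the divergence between local and global models by $O(m^{-1/2})$, which is the order of the whole displacement. Corollary 1 gives the exact exponent of what survives in a trained ReLU network. The offset of [3] reflects a fraction $\omega^{2/3}$ of changed activations in a ball of radius $\omega$. Lemma 5 replaces this fraction by $\omega\approx m^{-1/2}$ along the trajectory.

**Comparison to related attacks.** Unlike [11, 12, 13], our observer neither watches nor influences training. The theorems therefore apply even when the entire protocol is run by a trusted party. Replaying every candidate split would take exponential time.

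## 5 Overview of Proof Techniques

We write $\tilde O(x)$ for a quantity of norm at most $\Lambda^Cx$, and $\tilde\Omega(x)$ for a number at least $\Lambda^{-C}x$. Each exponent depends only on $L$ and on exponents chosen earlier. The exponent in the theorems is chosen last. "With high probability" (w.h.p.) means that the failure probability can be made smaller than any prescribed power of $1/\Lambda$ by enlarging the hidden exponents. Union bounds over $\tilde O(1)$ events are therefore allowed.

### 5.1 Main Technique

**The linearized run.** Let $H\in\mathbb R^{N\times N}$ be the limit of $\langle\nabla f(W(0),x_j),\nabla f(W(0),x_k)\rangle/m$, given in closed form in (2) below. In the *linearized run*, client $i$ holds a vector $c^{(i)}(t)\in\mathbb R^N$, which starts at $0$ and is updated by
$$c^{(i)}(t+1)=c^{(i)}(t)+\sum_{j\in I_{i,t}}\bar a_j(t)e_j,\qquad \bar a_j(t)=\frac{\gamma\,(\rho_0-Hc^{(i)}(t))_j}{|I_{i,t}|}.$$
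The batches and averaging times are those of the actual run, and $\bar a_j(t)=0$ for unused samples. For $j\in S_i$, define the signed measure
$$\nu_j=\sum_{t\ge0}\bar a_j(t)\,\delta_{c^{(i)}(t)}.$$
It records where the local model stood each time sample $j$ was used.

**Probe neurons.** A neuron $r$ in layer $L$ with small $|v_r|$ hardly affects its own preactivation. After rescaling by $\sqrt m$, that preactivation on $x_j$ is close to $\zeta_r+\beta_r^\top c^{(i)}(t)$, where $\zeta_r$ and $\beta_r$ can be computed at initialization. The neuron collects the update $a_j(t)$ exactly when it is active. Its final weights therefore show the mass that $\nu_j$ gives to the half-space $\{c:\zeta_r+\beta_r^\top c\ge0\}$.

**From half-spaces to the measure.** By the Cramér–Wold principle, half-space masses determine a measure. We need the following quantitative form.

**Proposition 1 (Readout).** *Fix $j$. There is a random covariance matrix $\Gamma$ with the following properties w.h.p. Both $\Gamma$ and $\Gamma^{-1}$ are $\tilde O(1)$, and the observer can compute $\Gamma$ up to $\tilde O(m^{-1/2})$.*

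*Let $\chi(\zeta,\beta)$ be a function on $\mathbb R\times\mathbb R^N$ whose $C^2$ norm and support radius are $\tilde O(1)$. It may depend on the linearized run. Let $\theta=\tilde\Omega(1)$. If $m$ and $m^{-3/4}/s$ exceed a large enough power of $\Lambda$, then the observer, given $\chi$, can compute in polynomial time a number that is w.h.p. within $\theta$ of*
$$\int\mathbb E_{\beta\sim\mathcal N(0,\Gamma)}\,\chi(-\beta^\top c,\beta)\;\nu_j(dc).\tag{1}$$

### 5.2 Sketch of the Proof

**Step 1: Few neurons change.** To first order, every preactivation moves by $\tilde O(m^{-1/2})$. The remainder is controlled by the number of changed activations. This closes into a bound of $\tilde O(\sqrt m)$ on that number, which gives Theorem 3.

**Step 2: Probes are accurate.** The remainder consists of sparse vectors multiplied by Gaussian matrices. It is therefore spread out, apart from a feedback term proportional to $v_r$. This gives Proposition 1.

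**Step 3: Decoding.** For Local GD, we sum the product of the residuals of samples $j$ and $k$ along the path of $j$'s owner, and again along the path of $k$'s owner. The sums agree if the owner is the same, and we prove that otherwise they differ. For Local SGD, we ask which $\nu_j$ has an atom at the current point, take the corresponding step, and repeat.

## 6 Discussion and Future Works

The activation changes that obstruct the convergence analysis also store the history of training, at the scale $m^{-3/4}$. The results are theoretical. The exponent $C$ is not optimized, and we make no claim about practical widths.

**Weaker observers.** Our observer knows the pooled data. This makes Theorem 3 stronger and Theorems 1 and 2 weaker. Theorem 3 protects the history, not the data themselves. It is open whether the ownership of two known samples can be tested when the other samples are unknown.

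**Other architectures.** The probes rely on a trained layer beneath them, so $L=1$ is not covered. The feature-learning regime is also open.

## A Proof of Theorem 1 (Local GD)

### A.1 Proof of Technical Lemmas

This subsection applies to both algorithms. Put $\varepsilon=m^{-1/2}$, and rescale the forward and backward passes so that their entries have order one:
$$h_0=\sqrt m\,x,\quad z_l=W_lh_{l-1},\quad h_l=\sigma(z_l),$$
$$b_L=v,\quad g_l=\mathbf 1[z_l\ge0]\odot b_l,\quad b_{l-1}=W_l^\top g_l.$$
Then $f=\varepsilon v^\top h_L$ and $\nabla_{W_l}f=\varepsilon g_lh_{l-1}^\top$.

Write $W_l^0=W_l(0)$, and write $z^0_{l,j},h^0_{l,j},b^0_{l,j},g^0_{l,j}$ for the values at $(W(0),x_j)$. Let $D_{l,j}=\operatorname{diag}\mathbf 1[z^0_{l,j}\ge0]$. The prefix $\Delta$ denotes the change from the initial value. A neuron is *flipped* if its activation indicator differs from the initial one.

A *word* is a product of at most $5L$ matrices among $W^0_l$, $(W_l^0)^\top$ with $l\ge2$, and $D_{l,j}$. A *lower word* has no factor from layer $L$. There are $\tilde O(1)$ words.

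Let $\psi_0(t)=1-\arccos(t)/\pi$ and $\psi_1(t)=t\psi_0(t)+\sqrt{1-t^2}/\pi$, applied entrywise to matrices. Define $\Phi_0=(x_j^\top x_k)_{jk}$, $\Phi_l=\psi_1(\Phi_{l-1})$ and
$$\Sigma_l=\tfrac12\,\psi_0(\Phi_{l-1})\odot\cdots\odot\psi_0(\Phi_{L-1}),\qquad H=\sum_{l=1}^L\Phi_{l-1}\odot\Sigma_l.\tag{2}$$
Thus $H_{jj}=L/2$, and every entry of every summand of $H$ is at least $2^{-L-1}\phi$. Let $\widehat\Phi_l,\widehat\Sigma_l,\widehat H$ be $1/m$ times the Gram matrices of $(h^0_{l,j})_j$, $(g^0_{l,j})_j$ and $(\nabla f(W(0),x_j))_j$.

We use two known results.

- **Kernel concentration** [22, Theorem 3.1 and the layerwise estimates in its proof]. For fixed $L$, if $m\ge C_L\vartheta^{-4}\log(1/\delta')$, then any given entry of $\widehat\Phi_l-\Phi_l$ or $\widehat\Sigma_l-\Sigma_l$ is at most $\vartheta$ in absolute value, with probability at least $1-\delta'$.
- **Hanson–Wright inequality** [23]. For a standard Gaussian vector $\xi$, we have $|\xi^\top A\xi-\operatorname{tr}A|\le C(\|A\|_{\mathrm F}\sqrt u+\|A\|u)$ with probability at least $1-2e^{-u}$.

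**Lemma 1 (Initialization).** *The following hold w.h.p.*

*(a) $\|W_l^0\|=\tilde O(1)$, and $\|Av\|_\infty=\tilde O(1)$ for every word $A$.*

*(b) The matrices $\widehat\Phi_l,\widehat\Sigma_l,\widehat H$ are within $\tilde O(m^{-1/4})$ of $\Phi_l,\Sigma_l,H$. The least eigenvalues of $\Phi_1,\dots,\Phi_L$, $\Sigma_L$ and $H$ are $\tilde\Omega(1)$.*

*(c) For every $u\ge\varepsilon$, at most $\tilde O(mu)$ entries of $z^0_{l,j}$ lie in $[-u,u]$.*

*(d) For every lower word $A$, every submatrix with at most $p$ rows and $p$ columns of*
$$W_L^0A\qquad\text{or}\qquad W_L^0A(W_L^0)^\top-\frac{2\operatorname{tr}A}{m}I$$
*has norm $\tilde O(\sqrt{p/m})$.*

*Proof.* Part (a) follows from the standard norm bound for Gaussian matrices and the independence of $v$ from every word.

The first claim in (b) is kernel concentration. For the second, the series of $\psi_0$ and $\psi_1$ have nonnegative coefficients. The coefficient of $t^p$ in $\psi_1$ has order $p^{-5/2}$ for even $p$. For $p\ge\phi^{-1}\log(2N)$, diagonal dominance gives $\Phi_0^{\odot p}\succeq I/2$. Hence $\Phi_1\succeq\tilde\Omega(1)I$. The constant and linear coefficients then give $\Phi_{l+1}\succeq\Phi_l/2$, $\Sigma_L\succeq\Phi_{L-1}/(2\pi)$ and $H\succeq\Phi_{L-1}/4$.

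For (c), given the earlier layers, the entries are independent centered Gaussians with variance close to $2$. Apply Chernoff's bound at dyadic values of $u$.

For (d), condition on $A$, which is independent of $W_L^0$. For fixed unit vectors, either bilinear form is centered and is $\tilde O(\sqrt{p/m})$ with probability $1-e^{-Cp\log m}$. This follows from a Gaussian tail bound in the first case and Hanson–Wright in the second. Take a union bound over supports and over nets of their unit spheres. ∎

From now on, $\lambda=\lambda_{\min}(H)$.

**Lemma 2 (Anti-concentration).** *W.h.p. $\rho_0=\tilde O(1)$. A linear or quadratic form of norm $\tilde\Omega(1)$, chosen independently of the initialization, w.h.p. has absolute value $\tilde\Omega(1)$ at $\rho_0$.*

*Proof.* Given $W(0)$, we have $\rho_0\sim\mathcal N(y,\widehat\Phi_L)$, which proves the first claim. Let $u$ be a unit vector at which the form attains its norm. By Lemma 1(b), we may write $\rho_0=\rho'+\tilde\Omega(1)Gu$, with $G$ standard Gaussian and independent of $\rho'$. The form becomes a polynomial in $G$ of degree one or two, with leading coefficient of size $\tilde\Omega(1)$. For $\vartheta\le1$, the set on which its absolute value is at most $\vartheta$ has length $\tilde O(\sqrt\vartheta)$. ∎

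The next lemma is the perturbation bound behind [3, 16], in the form that we need.

**Lemma 3.** *Let $\varepsilon\le\omega\le1$ and $\max_l\|W_l-W_l^0\|\le\omega$. On the event of Lemma 1, for each sample, $\Delta z_l$ and $\Delta h_l$ are $\tilde O(\omega\sqrt m)$. If each layer has at most $F$ flipped neurons, then $\Delta b_l$, $\Delta g_l$ and $\|\Delta\nabla f\|_{\mathrm F}$ are $\tilde O(\sqrt F+\omega\sqrt m)$. One can always take $F=\tilde O(m\omega^{2/3})$.*

*Proof.* The forward bound follows by induction, since $\sigma$ is Lipschitz. A flipped neuron has $|z^0|\le u$ or $|\Delta z|\ge u$. Hence there are at most $\tilde O(mu+m\omega^2/u^2)$ of them, and we take $u=\omega^{2/3}$.

Lemma 1(a) gives $\|b_l^0\|_\infty=\tilde O(1)$. Therefore
$$\|\Delta g_l\|\le\|\Delta b_l\|+\tilde O(\sqrt F),\qquad \|\Delta b_{l-1}\|\le\tilde O(\|\Delta g_l\|+\omega\sqrt m).$$
Induct downward from $\Delta b_L=0$, and use the formula for $\nabla f$. ∎

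Along a segment in weight space, each preactivation is piecewise polynomial. Increments of $f$ are therefore integrals of the backpropagation gradient.

**Lemma 4 (Tracking).** *There is a deterministic $T_1=\tilde O(1)$ such that the following hold w.h.p. All iterates stay within Frobenius distance $\tilde O(\varepsilon)$ of $W(0)$ and converge to a common limit with zero loss. Moreover,*
$$\sum_{t,j}\big(|a_j(t)|+|\bar a_j(t)|\big)=\tilde O(1),\qquad\sum_{t,j}|a_j(t)-\bar a_j(t)|=\tilde O(m^{-1/6}),$$
*and the steps $t\ge T_1$ contribute at most $1/m$ to the first sum.*

*Proof.* Condition on the initialization. Put $\xi=H^{-1/2}\rho$ and $q_j=H^{1/2}e_j$, so that $\rho_j=q_j^\top\xi$. A step of the linearized run multiplies $\xi$ by $I-P_{i,t}$, where
$$P_{i,t}=\frac{\gamma}{|I_{i,t}|}\sum_{j\in I_{i,t}}q_jq_j^\top,\qquad0\preceq P_{i,t}\preceq\tfrac12I.$$
A round multiplies $\xi$ by an average $\bar T$ of products of these contractions. Using only each client's first step, convexity gives
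$$\mathbb E\|\bar T\xi\|^2\le\|\xi\|^2-\frac\gamma N\xi^\top H\xi\le\Big(1-\frac{\gamma\lambda}N\Big)\|\xi\|^2.$$

Let $\omega=\Lambda^{C_1}\varepsilon$. For any $W',W''$ within $\tilde O(\omega)$ of $W(0)$, Lemmas 1 and 3 give
$$\langle\nabla f(W',x_j),\nabla f(W'',x_k)\rangle/m=H_{jk}+\tilde O(m^{-1/6}).$$
So an actual step maps $\xi$ to $(I-P_{i,t})\xi+\tilde O(m^{-1/6})\|\xi\|$. By induction over its steps, a round that starts within $\omega$ of $W(0)$ stays within $\tilde O(\omega)$, and each client moves by $\tilde O(\varepsilon\|\xi\|)$. By Lemma 3, $\rho$ is affine over these displacements up to an error $\tilde O(m^{-1/6})\|\xi\|$. The whole round, including the averaging, therefore maps $\xi$ to
$$\bar T\xi+\tilde O(m^{-1/6})\|\xi\|.$$

Let $\xi_p$ be the value at the start of round $p$. Let $p_*$ be the first round that starts farther than $\omega$ from $W(0)$. For large $m$,
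$$\mathbb E\big[\|\xi_p\|\mathbf 1(p\le p_*)\big]\le(1-\gamma\lambda/4N)^p\|\xi_0\|.$$
By Markov's inequality, w.h.p.
$$\sum_{p\le p_*}e^{\gamma\lambda p/8N}\|\xi_p\|\le\Lambda^{C_2},$$
with $C_2$ independent of $C_1$. The movement before round $p_*$ is then at most $\Lambda^{C_3}\varepsilon$, with $C_3$ also independent of $C_1$. Choosing $C_1>C_3$ forces $p_*=\infty$.

This proves convergence, and the bounds on the sum and on its tail, for the actual run. The same argument applies to the linearized run. Finally, the linear maps are contractions, so the errors add, and the two runs stay within $\tilde O(m^{-1/6})$ in $\xi$. Sum over $t<T_1$ and add the tails. ∎

Let $W_{t,k}$ be the local model, at step $t$, of the owner of sample $k$. Every iterate, and the limit, has the form
$$W=W(0)+\frac1m\sum_{t,k}\alpha_{t,k}\nabla f(W_{t,k},x_k),\qquad\alpha_{t,k}\in\{0,\ a_k(t)/K,\ a_k(t)\}.\tag{3}$$
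For the limit, $\alpha_{t,k}=a_k(t)/K$. Put $c(W)_k=\sum_t\alpha_{t,k}$. By Lemma 4, $c(W^{(i)}(t))=c^{(i)}(t)+\tilde O(m^{-1/6})$.

**Lemma 5 (Few neurons flip).** *W.h.p., at every iterate and at the limit, each layer has $\tilde O(\sqrt m)$ flipped neurons on each sample.*

*Proof.* Let $F$ be the largest such count, or $1$ if that is larger. Fix $W$ and $j$. Let $\ell_l$ be the derivative of $z_l(\cdot,x_j)$ at $W(0)$ in the direction $m^{-1}\sum_kc(W)_k\nabla f(W(0),x_k)$. Then
$$\ell_l=W_l^0D_{l-1,j}\ell_{l-1}+\varepsilon\sum_kc(W)_k\,\widehat\Phi_{l-1}(j,k)\,g^0_{l,k},$$
where the first term is absent for $l=1$. Lemma 1(a) gives $\|\ell_l\|_\infty=\tilde O(\varepsilon)$.

Put $w_l=\Delta z_l-\ell_l$ and $u_l=\Delta h_l-D_{l,j}\Delta z_l$. The vector $u_l$ is supported on flipped neurons, and $|u_l|\le|\Delta z_l|$ entrywise. Thus
$$\|u_l\|\le\|w_l\|+\tilde O(\varepsilon\sqrt F).$$
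Normalized inner products of forward vectors change by $\tilde O(\varepsilon)$. Substituting (3) into $\Delta z_l=W_l^0\Delta h_{l-1}+\Delta W_l\,h_{l-1}$ therefore gives
$$w_l=W_l^0(D_{l-1,j}w_{l-1}+u_{l-1})+\varepsilon\sum_{t,k}\alpha_{t,k}\,\widehat\Phi_{l-1}(j,k)\,\Delta g_l(W_{t,k},x_k)+\tilde O(\varepsilon),\tag{4}$$
again without the first term for $l=1$. By Lemma 3 and induction on $l$,
$$\|w_l\|+\|u_l\|=\tilde O(\varepsilon\sqrt F).\tag{5}$$

If $\vartheta\ge\|\ell_l\|_\infty$, a flipped neuron has $|z^0|\le2\vartheta$ or $|w_l|\ge\vartheta$. Taking the maximum over $W,j,l$ gives
$$F\le\tilde O(m\vartheta)+\tilde O(\varepsilon^2F/\vartheta^2).$$
Choose $\vartheta=\tilde O(\varepsilon)$ large enough that the last term is at most $F/2$. ∎

Fix $j$ for the rest of this subsection. Let $d_k$ be the derivative of $h_{L-1}(\cdot,x_j)$ at $W(0)$ in the direction $\varepsilon\nabla f(W(0),x_k)$. The recursion for $\ell_l$ shows that
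$$d_k=A_k(W_L^0)^\top g^0_{L,k},$$
where $A_k=\tilde O(1)$ depends only on the first $L-1$ initial layers. Let $\beta\in\mathbb R^{m\times N}$ have columns $W_L^0d_k$ and rows $\beta_r$. The observer can compute this matrix.

**Lemma 6 (Top-layer preactivations).** *W.h.p., for every iterate $W$,*
$$\sqrt m\,\Delta z_L(W,x_j)=\beta\,c(W)+e'+e'',$$
*where $|e'_r|\le\tilde O(|v_r|)$ for all $r$, and $\|e''_S\|=\tilde O(1)$ for every set $S$ of $\tilde O(\sqrt m)$ rows.*

*Proof.* The recursion for $\ell_L$ shows that the $r$th entry of $\sqrt m\,\ell_L-\beta c(W)$ is $\tilde O(|v_r|)$. It remains to treat $\sqrt m\,w_L$.

Call a vector *thin* if it has $\tilde O(\sqrt m)$ nonzero entries and norm $\tilde O(m^{1/4})$. By Lemma 5 and (5), each $\sqrt m\,u_l$ is thin. At any iterate and any sample $k$, the vector $\Delta g_L$ is thin, and its $r$th entry is at most $|v_r|$ in absolute value. For $l<L$,
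$$\Delta g_l=D_{l,k}(W^0_{l+1})^\top\Delta g_{l+1}+(\text{thin})+\tilde O(1).$$
Here the thin term is the change of the activation indicator times $b_l$, and the last term is $D_{l,k}\Delta W_{l+1}^\top g_{l+1}$.

Unroll this recursion and (4). Up to a vector of norm $\tilde O(1)$, we find that $\sqrt m\,w_L$ is a combination, with total absolute weight $\tilde O(1)$, of vectors
$$W_L^0A\cdot(\text{thin}),\qquad W_L^0A(W_L^0)^\top\Delta g_L,\qquad\Delta g_L,$$
where $A$ is a lower word. By Lemma 1(d), the first has norm $\tilde O(m^{-1/4}\cdot m^{1/4})$ on $S$. The second equals $(2\operatorname{tr}A/m)\Delta g_L$ up to a vector of norm $\tilde O(1)$ on $S$. Put the multiples of $\Delta g_L$ into $e'$ and the rest into $e''$. ∎

**Lemma 7 (Law of the directions).** *On an enlarged probability space there are a matrix $\tilde\beta$ and a $\sigma$-field $\mathcal F$ with the following properties.*

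*(i) The first $L-1$ initial layers, $v$, all $z^0_{L,k}$, and the linearized run are $\mathcal F$-measurable. Given $\mathcal F$, the rows of $\tilde\beta$ are independent $\mathcal N(0,\Gamma)$.*

*(ii) W.h.p. $\beta=\tilde\beta+E'+E''$, where row $r$ of $E'$ is $\tilde O(|v_r|)$ and $\|E''\|_{\mathrm F}=\tilde O(1)$.*

*(iii) W.h.p. $\Gamma$ and $\Gamma^{-1}$ are $\tilde O(1)$, and $\Gamma_{kk'}=2d_k^\top d_{k'}/m+\tilde O(\varepsilon)$.*

*Proof.* Write $g_k=g^0_{L,k}$. Let $P$ and $Q$ be the orthogonal projections onto the spans of the $h^0_{L-1,k}$ and of the $g_k$. Take fresh independent copies $U_1,U_2$ of $W_L^0$, and set
$$\tilde W=W_L^0(I-P)+U_1P,\qquad W'=(I-Q)\tilde W+QU_2.$$
The matrix $\tilde W$ has the law of $W_L^0$ and is independent of the lower layers, $W_L^0P$ and $v$. Let $\mathcal F$ be generated by these three objects, the sampling, and $Q\tilde W$. Then $W'$ has the same law and is independent of $\mathcal F$.

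The vectors $\tilde d_k=A_k\tilde W^\top g_k$ are $\mathcal F$-measurable. Give $\tilde\beta$ the columns $W'\tilde d_k$. Then (i) holds with $\Gamma_{kk'}=2\tilde d_k^\top\tilde d_{k'}/m$.

For (ii), independence of $v$ gives $(z^0_{L,k'})^\top g_k=(z^0_{L,k'})^\top D_{L,k}v=\tilde O(\sqrt m)$. With Lemma 1(b), this yields $P(W_L^0)^\top g_k=\tilde O(1)$. The vectors $P\tilde W^\top g_k$ and $P\tilde d_k$ are also $\tilde O(1)$, being rank-$N$ projections of centered Gaussian vectors with covariance $\tilde O(1)$. Hence $d_k=\tilde d_k+\tilde O(1)$, and
$$W_L^0d_k=\tilde W\tilde d_k+\tilde O(1)=W'\tilde d_k+Q(\tilde W-W')\tilde d_k+\tilde O(1).$$
The middle term on the right has norm $\tilde O(\sqrt m)$ and lies in the span of the $g_k$. Its coefficients are $\tilde O(1)$ by Lemma 1(b), so its $r$th entry is $\tilde O(|v_r|)$.

In (iii), only the bound on $\Gamma^{-1}$ remains. Let $Y_{kk'}=\operatorname{tr}(A_k^\top A_{k'})/m$, a positive semidefinite matrix. Hanson–Wright gives
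$$\Gamma=4\,\widehat\Sigma_L\odot Y+\tilde O(\varepsilon).$$
The number $(b^0_{L-1,j})^\top d_k/m$ is the contribution of the layers below $L$ to $\widehat H_{jk}$. It is $\tilde\Omega(1)$ by (2). Thus $\|d_k\|^2=\tilde\Omega(m)$, so $\Gamma_{kk}$ and $Y_{kk}$ are $\tilde\Omega(1)$. The Schur product theorem gives
$$\lambda_{\min}(\widehat\Sigma_L\odot Y)\ge\lambda_{\min}(\widehat\Sigma_L)\min_kY_{kk}=\tilde\Omega(1).\qquad∎$$

**Proof of Proposition 1.** Let $\kappa\in[m^{-1/6},1]$ be chosen at the end. No hidden exponent below depends on $\kappa$. Call row $r$ a *probe* if $\kappa\le v_r\le2\kappa$, and put $\zeta_r=\sqrt m\,(z^0_{L,j})_r$.

*The estimator.* By Lemma 1(b), there is a computable vector $h^*=\tilde O(\sqrt m)$ with $(h^*)^\top h^0_{L-1,k}=m\mathbf 1[k=j]$. For each probe, define
$$Y_r=\frac{K\sqrt m}{v_r}\big((\widehat W_L-W_L^0)h^*\big)_r.$$
By (3) and Lemma 3,
$$Y_r=\sum_ta_j(t)\,\mathbf 1\big[z_L(W_{t,j},x_j)_r\ge0\big]+\tilde O(\varepsilon)+n_r.\tag{6}$$
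Given the run, the $n_r$ are independent centered Gaussians with standard deviation $\tilde O(sm/\kappa)$. The observer outputs
$$-\frac1\mu\sum_{\text{probes }r}\partial_\zeta\chi(\zeta_r,\beta_r)\,Y_r,\qquad\mu=\frac{\sqrt m\;\mathbb P(\kappa\le v_1\le2\kappa)}{\big(4\pi\widehat\Phi_{L-1}(j,j)\big)^{1/2}}\asymp\kappa\sqrt m.$$

*Sums over probes.* Let $S$ be the set of probes for which $|\zeta_r|$ is at most the support radius of $\chi$. Given the lower layers, the pairs $(\zeta_r,v_r)$ are independent and have independent Gaussian coordinates. Apply Bernstein's inequality on a grid of endpoints. Uniformly over intervals $J$ within the support radius,
$$\#\{r\in S:\zeta_r\in J\}=\mu|J|+\tilde O(m^{1/4}).\tag{7}$$
In particular $|S|=\tilde O(\mu)$.

Let $G(\zeta,\beta)$ be an $\mathcal F$-measurable function supported on this range of $\zeta$. Suppose that its supremum and its total variation in $\zeta$ are $\tilde O(1)$. Hoeffding's inequality given $\mathcal F$, followed by integration by parts against (7), shows that w.h.p.
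$$\frac1\mu\sum_{r\in S}G(\zeta_r,\tilde\beta_r)=\mathbb E_{\beta\sim\mathcal N(0,\Gamma)}\int G(\zeta,\beta)\,d\zeta+\tilde O(\kappa^{-1}m^{-1/4}).\tag{8}$$

*The errors.* The noise in (6) contributes $\tilde O(sm^{3/4}\kappa^{-3/2})$ to the output. Replacing $a_j$ by $\bar a_j$ and dropping the steps $t\ge T_1$ costs $\tilde O(m^{-1/6})$.

Let $i$ be the owner of $j$. By Lemmas 6 and 7, there is $\kappa'=\tilde O(\kappa)$ such that all but $\tilde O(\kappa^{-2})$ rows of $S$ satisfy
$$\|\beta_r-\tilde\beta_r\|\le\kappa',\qquad\big|\sqrt m\,z_L(W_{t,j},x_j)_r-\zeta_r-\tilde\beta_r^\top c^{(i)}(t)\big|\le\kappa'\quad\text{for all }t<T_1.$$
The exceptional rows contribute $\tilde O(\kappa^{-3}\varepsilon)$.

On the other rows, replacing $\beta_r$ by $\tilde\beta_r$ inside $\partial_\zeta\chi$ costs $\tilde O(\kappa)$. The indicator in (6) equals $\mathbf 1[\zeta_r+\tilde\beta_r^\top c^{(i)}(t)\ge0]$ unless $|\zeta_r+\tilde\beta_r^\top c^{(i)}(t)|\le\kappa'$. By (8), the rows in this slab contribute $\tilde O(\kappa+\kappa^{-1}m^{-1/4})$.

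Finally, apply (8) for each $t<T_1$ to
$$G=-\partial_\zeta\chi\cdot\mathbf 1[\zeta+\beta^\top c^{(i)}(t)\ge0],$$
whose integral in $\zeta$ is $\chi(-\beta^\top c^{(i)}(t),\beta)$. The output differs from (1) by
$$\tilde O\big(\kappa+\kappa^{-1}m^{-1/4}+\kappa^{-3}m^{-1/2}+\kappa^{-3/2}sm^{3/4}\big).$$
Choose $\kappa=\tilde\Omega(1)$ so that the first term is below $\theta/2$. The hypotheses on $m$ and $s$ make the rest smaller than $\theta/2$. ∎

Below we apply the proposition to functions $\chi$ that are not compactly supported. They are understood to be multiplied by a smooth cutoff equal to $1$ on a large ball of radius $\tilde O(1)$. The support of $\nu_j$ and the matrix $\Gamma$ are $\tilde O(1)$, so by Gaussian tails the cutoff changes (1) by at most $1/m$.

### A.2 Proof of Theorem 1

**Step 1: A symmetry test.** Taking $\chi=1$ and $\chi=-\zeta\beta_k$ in Proposition 1 gives $\int d\nu_j$ and $\Gamma\int c\,d\nu_j$. The observer can therefore estimate, to any accuracy $\tilde\Omega(1)$,
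$$M_{jk}=\int(\rho_0-Hc)_k\,\nu_j(dc)=\gamma'\sum_t\rho^{(i)}_j(t)\,\rho^{(i)}_k(t).$$
Here $\gamma'=\gamma/n$, client $i$ owns $j$, and $\rho^{(i)}(t)=\rho_0-Hc^{(i)}(t)$.

If $j$ and $k$ have the same owner, then $M_{jk}=M_{kj}$. We show that otherwise $|M_{jk}-M_{kj}|=\tilde\Omega(1)$ w.h.p. Thresholding the estimated differences then recovers the split.

**Step 2: Reduction to one round.** Let $j\in S_i$ and $k\in S_{i'}$ with $i\ne i'$. A step of client $i$ multiplies the residual by $T_i=I-\gamma'HE_i$, where $E_i$ is the coordinate projection onto $S_i$. A round multiplies it by $B=K^{-1}\sum_iT_i^\tau$. By the proof of Lemma 4, $H^{-1/2}BH^{1/2}$ is a strict contraction. In particular $\|B\|=\tilde O(1)$.

Thus $M_{jk}-M_{kj}=Q(\rho_0)$ for the deterministic quadratic form $Q(\rho)=\sum_{p\ge0}Q_1(B^p\rho)$, where
$$Q_1(\rho)=\gamma'\sum_{t<\tau}\Big[(T_i^t\rho)_j(T_i^t\rho)_k-(T_{i'}^t\rho)_j(T_{i'}^t\rho)_k\Big].$$
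Since $Q_1(\rho)=Q(\rho)-Q(B\rho)$, we have $\|Q\|\ge\|Q_1\|/(1+\|B\|^2)$. By Lemma 2, it suffices to prove $\|Q_1\|=\tilde\Omega(1)$.

**Step 3: The one-round form is not small.** Restrict to vectors $\rho$ supported on $S_i$. Then $T_{i'}\rho=\rho$ and $\rho_k=0$, so the second product vanishes. With $U=I-\gamma'H_{S_i,S_i}$,
$$Q_1(\rho)=-\gamma'^2\sum_{0\le t'<t<\tau}(e_j^\top U^t\rho)\,(H_{k,S_i}U^{t'}\rho).$$
The eigenvalues $u_p$ of $U$ lie in $[1/2,1]$. Let $\mathsf e_p$ and $\mathsf h_p$ be the coordinates of $e_j$ and $H_{S_i,k}$ in an orthonormal eigenbasis. In this basis, $Q_1(\rho)=-\gamma'^2\rho^\top X\rho$, where
$$X_{pp'}=\mathsf e_p\mathsf h_{p'}G_{pp'},\qquad G_{pp'}=\sum_{0\le t'<t<\tau}u_p^tu_{p'}^{t'}\in[\tfrac12,\tau^2].$$
The lower bound on $G_{pp'}$ uses $\tau\ge2$.

Choose $p$ and $p'$ to maximize $|\mathsf e_p|$ and $|\mathsf h_{p'}|$. Then $|X_{pp'}|\ge x_*:=H_{jk}/(2n)$. Let $\vartheta$ be the largest absolute entry of $(X+X^\top)/2$. If $\vartheta\le x_*/4$, then $|X_{p'p}|\ge x_*/2$, and
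$$\frac{x_*^2}2\le|X_{pp'}X_{p'p}|=|X_{pp}X_{p'p'}|\,\frac{G_{pp'}G_{p'p}}{G_{pp}G_{p'p'}}\le4\tau^4\vartheta^2.$$
In either case, $\vartheta\ge x_*/(4\tau^2)=\tilde\Omega(1)$. ∎

## B Proof of Theorem 2 (Local SGD)

### B.1 Proof of Technical Lemma

A *node* is a position in the linearized run at which a gradient is taken. Each round has one starting node, shared by all clients, and $\tau-1$ further nodes on each client's branch. Write $c_X$ for the vector at node $X$. Enlarge $T_1$ if necessary so that $T_1\ge R\tau$.

**Lemma 8 (Separation).** *W.h.p., every sample $j$ drawn at a step $t<R\tau$ has $|\bar a_j(t)|=\tilde\Omega(1)$. Moreover, $\|c_X-c_Y\|=\tilde\Omega(1)$ whenever $X$ is a node in the first $R$ rounds and $Y$ is a different node before time $T_1$.*

*Proof.* Condition on the sampling, and use the coordinates $\xi=H^{-1/2}\rho$ of Lemma 4. A step on sample $j$ applies the contraction $\Pi_j=I-\gamma q_jq_j^\top$, where $\|q_j\|^2=L/2$. At node $X$ we have $\xi=E_X\xi_0$ for a deterministic matrix $E_X$.

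A product of at most $\tau$ such contractions is within $\gamma\tau L/2\le1/2$ of the identity, and so is an average of such products. Throughout the first $R$ rounds, therefore,
$$\sigma_{\min}(E_X)\ge e^{-\gamma\tau LR}\ge1/\Lambda.$$
Since $\bar a_j(t)=\gamma q_j^\top E_XH^{-1/2}\rho_0$, Lemma 2 gives the first claim.

For the second claim, Lemma 2 reduces the task to showing $\|E_X-E_Y\|=\tilde\Omega(1)$. By symmetry, assume that $X$ is not later than $Y$. Let $E$ be the matrix at the start of the round of $X$. Write $E_X=T_XE$ and $E_Y=T_YE$. It suffices to bound $\|T_X-T_Y\|$ from below.

*Case 1: $Y$ is reached from $X$ by local steps alone.* This covers all pairs when $K=1$. Here $T_Y=T'\Pi_jT_X$ for some sample $j$ and some contraction $T'$. Choose $u$ with $T_Xu=q_j/\|q_j\|$, so that $\|u\|\le2$. Then $\|T_Xu\|=1$, whereas $\|T_Yu\|\le1-\gamma L/2$.

*Case 2: $Y$ is on another branch of the same round, or $K\ge2$ and $Y$ is in a later round.* Let $i$ be a client whose branch contains $X$. Let $i'\ne i$ be the client of $Y$ in the first situation, and any other client in the second. Let $k$ be the first sample drawn by $i'$ in the round of $X$.

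The unit vector $u$ proportional to $H^{-1/2}e_k$ is orthogonal to every $q_j$ with $j\ne k$, and $(u^\top q_k)^2\ge\lambda$. Hence $T_Xu=u$, while $\|\Pi_ku\|^2\le1-\gamma\lambda$. By convexity and contraction, $\|T_Yu\|^2\le1-\gamma\lambda/K$.

In both cases $\|T_X-T_Y\|=\tilde\Omega(1)$. There are $\tilde O(1)$ pairs, so a union bound finishes the proof. ∎

### B.2 Proof of Theorem 2

**Step 1: Querying a node.** Fix a smooth function $\chi_0:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\chi_0(0)=1$. Suppose the observer knows $c_X$ for a node $X$ in the first $R$ rounds. For each $j$, it applies Proposition 1 with
$$\chi(\zeta,\beta)=\chi_0\big((\zeta+\beta^\top c_X)/\theta_1\big).$$
In (1), node $X$ contributes $\bar a_j(t)$ if $j$ was drawn there, and zero otherwise. Any other node $Y$ before time $T_1$ has weight at most
$$\mathbb P\big(|\beta^\top(c_X-c_Y)|\le\theta_1\big)=\tilde O(\theta_1),$$
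by Lemma 8 and the bound on $\Gamma^{-1}$. Later nodes contribute at most $1/m$ in total.

Choose $\theta_1=\tilde\Omega(1)$ and $\theta=\tilde\Omega(1)$ so that the total error is less than a third of the lower bound on $|\bar a_j(t)|$ in Lemma 8. Thresholding then identifies exactly the samples drawn at $X$.

**Step 2: Following the run.** The first node is $c=0$. At the starting node of a round, the query returns $K$ distinct samples, one per client. At every other node it returns one sample.

The observer knows $\rho_0$ and $H$, so it computes the next node of each branch exactly. After $\tau$ steps it averages the branches and obtains the next starting node. No error accumulates. As long as the answers are correct, all queries belong to a family of $\tilde O(1)$ functions determined by the linearized run. A union bound over this family proves the first claim.

**Step 3: Recovering the split.** Join two samples when they occur in the same recovered sequence. No edge joins different clients. Each client supplies at least $P=R\lfloor\tau/2\rfloor\ge n\log(2N/\delta)$ independent uniform pairs.

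A given subset of $p\le n/2$ of a client's samples is joined to its complement by one pair with probability at least $p/n$. The probability that some client's graph is disconnected is therefore at most
$$K\sum_{p\ge1}n^pe^{-Pp/n}\le2Ne^{-P/n}\le\delta.$$
Otherwise, the connected components form the split. ∎

## C Proof of Theorem 3 and Corollary 1

**Distance to $W^\star$.** Put $c=c(W(\infty))$. By Lemmas 3 and 5, every gradient in (3) is within $\tilde O(m^{1/4})$ of its initial value. In Frobenius norm, therefore,
$$W(\infty)=W(0)+\frac1m\sum_kc_k\nabla f(W(0),x_k)+\tilde O(m^{-3/4}).$$
The limit interpolates the data. By (5), for each $j$,
$$(\rho_0)_j=\varepsilon v^\top\big(D_{L,j}\ell_L+D_{L,j}w_L+u_L\big)=(\widehat Hc)_j+\tilde O(m^{-1/4}).$$
Thus $c=\widehat H^{-1}\rho_0+\tilde O(m^{-1/4})$. We also have
$$W^\star=W(0)+\frac1m\sum_k(\widehat H^{-1}\rho_0)_k\nabla f(W(0),x_k),$$
and each gradient has norm $\tilde O(\sqrt m)$. The first claim follows.

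**Total variation.** Two Gaussian laws with covariance $s^2I$ and means at distance $D$ are within $D/(2s)$ in total variation. Apply this conditionally on the initialization and the sampling.

**Loss of the released model.** Let $V=W(\infty)-W(0)$. For each sample,
$$f(\widehat W)-f(W(\infty))=\big[f(W(0)+s\Xi)-f(W(0))\big]+\int_0^1\big\langle\nabla f(W(0)+s\Xi+uV)-\nabla f(W(0)+uV),\,V\big\rangle\,du.$$
W.h.p. all these points lie within spectral distance $\omega=\tilde O(s\sqrt m)$ of $W(0)$.

The bracket equals $\varepsilon v^\top\Delta h_L$, where $\Delta h_L=\tilde O(\omega\sqrt m)$ is independent of $v$. It is therefore $\tilde O(\omega)$. By Lemma 3 and $\|V\|_{\mathrm F}=\tilde O(\varepsilon)$, the integral is $\tilde O(\omega^{1/3})$. Hence the loss is $\tilde O(\omega^{2/3})$. ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 3 with probability at least $1-2\delta$.

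For the lower bound, take $s=\Lambda^{-C}m^{-3/4}$ in Theorem 1. By Markov's inequality, with probability at least $1-8\delta$ over the initialization, the observer succeeds on each of the two splits with conditional probability at least $3/4$. The two conditional Gaussian laws of $\widehat W$ are then at total variation distance at least $1/2$. Their means are consequently at least $s$ apart. ∎
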